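# Best Response as Inconsistency: Refereed Games with a Constant Number of Rounds Are in PSPACE

Claude

*Autonomous unpublished manuscript*

## Abstract

A referee who privately questions two competing provers can decide exactly PSPACE in one round, and exactly EXP in polynomially many. What lies in between has been open since Feige and Kilian (1997). We prove that every constant number of rounds gives exactly PSPACE, even if the limit applies to only one prover. The proof softens the sums and maxima in the value of a best response, which can be read as moving the confidences in a probabilistic dependency graph slightly away from 0 and 1. The resulting objectives are closed under duality, and their duals can be computed to high precision in parallel. The same method shows that non-signaling proofs with any constant number of provers and any inverse-polynomial gap are in PSPACE. With negligible soundness, it raises the number of provers known to stay within PSPACE from $O(\sqrt{\log n})$ to $O(\log n/\log\log n)$.

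## 1 INTRODUCTION

One way to learn from experts you do not trust is to make them compete. In a *refereed game*, a randomized polynomial-time referee exchanges private messages with two all-powerful provers, one of whom wants it to accept, and the other to reject. A *round* consists of a question to each prover and an answer from each. Feige and Kilian (1997) showed that one round captures PSPACE, and that polynomially many capture EXP.

So does a second round help? Gutoski and Wu (2013) extended the PSPACE bound to games in which the referee finishes with one prover before turning to the other. But once the conversations are interleaved, the best upper bound we know of, even for two rounds, is EXP, obtained by solving a linear program of exponential size (Koller and Megiddo 1992). To get polynomial space, one would like to approximate this program in polylogarithmic parallel time. That is possible for packing and covering programs (Luby and Nisan 1993; Young 2001). Here, however, the constraints are nested: the probability available at one move is itself a variable, chosen at the move before.

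Our approach can be described in the terms of Richardson (2022), who argues that an objective should be chosen by writing down beliefs and confidences, in the form of a probabilistic dependency graph (PDG), and measuring their inconsistency. In that language, a sum is a belief held with confidence 1, and a maximum is one held with confidence 0. The value of a best response is built from these two extremes. We change the model, using confidences $1-1/p$ and $1/p$ instead, which barely affects the value.

The reason to move *both* confidences is that duality exchanges a confidence $\beta$ with $1-\beta$, and so preserves the interval between them. Optimizing over one move of a prover takes two dualizations, after which the objective is exactly as well-behaved as before. Moreover, each dual can be computed by an iteration that converges linearly, so these computations can be nested without losing precision.

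We develop this method in Sections 3 to 5, and apply it to refereed games in Section 6. Section 7 applies it to a second setting with a similar gap between PSPACE and EXP, that of non-signaling provers. Proofs are collected in Appendix A.

## 2 PRELIMINARIES

Products, quotients, powers, and inequalities of vectors are coordinatewise, and $e_i$ is the $i$th unit vector. Logarithms are natural, and $D(\nu\|w)$ is relative entropy. For a distribution $w$ and a vector $r\ge0$, let $\|r\|_{\gamma,w}:=(\sum_i w_ir_i^\gamma)^{1/\gamma}$. Throughout, $p\ge2$ is an integer and $s:=p/(p-1)$, so that $1/s+1/p=1$.

A PDG (Richardson and Halpern 2021) is a collection of conditional distributions $P_j(Y_j|X_j)$ with confidences $\beta_j$. Its *incompatibility* with a joint distribution $\nu$ is $\sum_j\beta_j\,\mathbb E_\nu D(\nu(Y_j|X_j)\,\|\,P_j(Y_j|X_j))$, and its *inconsistency* is the infimum of this over $\nu$.

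We need two examples, both instances of the Gibbs variational principle (compare Richardson 2022, Section 9 and Lemma 10). First, suppose you believe $i\sim w$ with confidence $\beta>0$, believe that a test is passed with probability $r_i$, and see it passed. Your inconsistency is

$$\min_\nu\Big[\beta D(\nu\|w)-\mathbb E_\nu\log r\Big]=-\log\|r\|_{1/\beta,\,w}.\tag{1}$$

By scaling, the identity holds for all $r\ge0$. Second, if you believe $\mu$ with confidence $1/s$ and $w$ with confidence $1/p$, your inconsistency is

$$\langle\!\langle\mu,w\rangle\!\rangle:=\min_\nu\Big[\tfrac1sD(\nu\|\mu)+\tfrac1pD(\nu\|w)\Big]=-\log\sum_i\mu_i^{1/s}w_i^{1/p},\tag{2}$$

and the best compromise is $\nu\propto\mu^{1/s}w^{1/p}$.

A *monotone norm* on $\mathbb R_{\ge0}^I$ is a convex, positively homogeneous, nondecreasing function $\Phi$ that vanishes only at 0. Its dual $\Phi^*(y):=\max\{\langle x,y\rangle:x\ge0,\ \Phi(x)\le1\}$ is again one, and $\Phi^{**}=\Phi$.

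**Definition 1.** A *packing formula* is a rooted tree whose internal nodes compute sums or maxima, and whose leaves have the form $c\,x_i$ with $c>0$ rational. A *covering formula* is the same, with minima in place of maxima. Given a packing formula $\Phi$ and a covering formula $\Psi$ in which the same variables occur, let

$$\operatorname{val}(\Phi,\Psi):=\min\{\Phi(x):x\ge0,\ \Psi(x)\ge1\}.$$

We write $N$ for their total number of nodes, and $\ell$ for the bit length of their coefficients.

*Parallel time $T$* means computation by uniform Boolean circuits of depth $T$ and size $\operatorname{poly}(N,T)$. Such circuits can be evaluated in space $\operatorname{poly}(T,\log N)$, plus the space needed to produce an input bit (Borodin 1977).

## 3 BEST RESPONSES AS INCONSISTENCIES

Suppose a node has children with values $r_i$, and you believe with confidence $\beta$ that a child is chosen uniformly. By (1), your inconsistency is $-\log\|r\|_{1/\beta}$ plus a constant. Confidence 1 gives a sum, and confidence tending to 0 gives a maximum. A packing formula is therefore a nested inconsistency in which every confidence is extreme. The following property describes what is gained by avoiding the extremes.

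**Definition 2.** A monotone norm $\Phi$ is *tempered* if, for each $x>0$, there is a distribution $w_x$, the *belief of $\Phi$ at $x$*, such that

$$\|r\|_{s,w_x}\ \le\ \frac{\Phi(xr)}{\Phi(x)}\ \le\ \|r\|_{p,w_x}\qquad\text{for all }r\ge0.\tag{3}$$

It is *$B$-bounded* if $2^{-B}\|x\|_1\le\Phi(x)\le2^B\|x\|_\infty$ for all $x\ge0$.

In words, every change in $-\log\Phi$ lies between the inconsistencies of a single belief held with two different confidences. The two bounds in (3) agree to first order at $r=\mathbf 1$. So $\Phi$ is differentiable at $x$, and the belief is unique: $w_{x,i}=x_i\,\partial_i\Phi(x)/\Phi(x)$. Taking $r=e_i$ shows that it is also positive:

$$\Big(\frac{x_i\Phi(e_i)}{\Phi(x)}\Big)^p\ \le\ w_{x,i}\ \le\ \Big(\frac{x_i\Phi(e_i)}{\Phi(x)}\Big)^s.\tag{4}$$

An algorithm *evaluates $\Phi$ at precision $b$* if, given $x$ whose entries are multiples of $2^{-b}$ in $[2^{-b},2^b]$, it returns $\Phi(x)$ and every entry of $w_x$ with relative error at most $2^{-b}$. We always take $b\ge\max(B,2)$. For such inputs, (4) gives

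$$w_{x,i}\ge2^{-4pb},\tag{5}$$

so each output can be written with $O(pb)$ binary digits.

**Proposition 1.** *Let $\Phi$ be a packing formula of depth $d$, and let $\tilde\Phi$ result from replacing each sum by an $\ell_s$ norm and each maximum by an $\ell_p$ norm. Then*

$$N^{-d/p}\,\Phi\le\tilde\Phi\le N^{d/p}\,\Phi.$$

*Furthermore, $\tilde\Phi$ is tempered, is $B$-bounded for $B=\ell+\lceil\log_2N\rceil$, and can be evaluated at precision $b$ in parallel time $\operatorname{poly}(d,p,b)$.*

Softening the maxima in a game tree is standard (e.g., Hoda et al. 2010). Softening the sums as well is what makes the next section possible.

## 4 DUALITY AND COMPLEMENTARY CONFIDENCE

Condition (3) is a tangent form of $s$-convexity and $p$-concavity, which are dual notions for Banach lattices (Lindenstrauss and Tzafriri 1979). We need a version of this duality that keeps track of beliefs.

**Proposition 2.** *Let $\Phi$ be a tempered, $B$-bounded norm on $\mathbb R^I_{\ge0}$.*

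1. *(Copying.) For a surjection $\pi:I\to J$, the norm $u\mapsto\Phi(u\circ\pi)$ is tempered and $B$-bounded. Its belief at $u$ is the image of $w_{u\circ\pi}$ under $\pi$.*
2. *(Duality.) $\Phi^*$ is tempered and $B$-bounded. For $y>0$, any maximizer $x^*$ of $\langle x,y\rangle/\Phi(x)$ is positive, and the belief of $\Phi^*$ at $y$ is $\mu^*=x^*y/\langle x^*,y\rangle=w_{x^*}$.*

Thus, to evaluate the dual at $y$ is to resolve a disagreement. Each $x>0$ comes with two beliefs, $w_x$ and $\mu_x:=xy/\langle x,y\rangle$, and at the optimum they coincide. We use the update

$$x^+:=x\,(\mu_x/w_x)^{s-1},\tag{6}$$

which selects the new belief $\mu_{x^+}$ whose best compromise with $w_x$, in the sense of (2), is the old belief $\mu_x$. To measure progress, define

$$G(x):=\log\frac{\Phi(x)\,\Phi^*(y)}{\langle x,y\rangle},\qquad V(x):=D(\mu^*\|\mu_x)+s\,G(x).$$

Both are nonnegative and unaffected by scaling $x$.

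**Lemma 3.** *If $\Phi$ is tempered, then*

$$G(x)-G(x^+)\ge\langle\!\langle\mu_{x^+},w_x\rangle\!\rangle\qquad\text{and}\qquad V(x^+)\le(1-p^{-2})\,V(x).$$

The update belongs to the family of Arimoto (1972) and Blahut (1972), and relative entropy to the optimum is Arimoto's potential. Obtaining a linear rate from a two-sided comparison parallels the theory of relative smoothness and strong convexity (Lu, Freund, and Nesterov 2018).

The linear rate matters because the next level of the recursion needs *every* entry of $\mu^*$ with small relative error, including the exponentially small ones. Lemma 3 delivers that accuracy at polynomial cost.

**Proposition 4.** *If $\Phi$ is tempered and $B$-bounded, then $\Phi^*$ can be evaluated at precision $b$ with $12p^3b+1$ successive evaluations of $\Phi$ at precision $20pb$, and additional parallel time $\operatorname{poly}(p,b)$.*

## 5 NESTED PACKING AND COVERING

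We now remove a covering formula one level at a time, starting from its leaves. Suppose $\Phi_{j+1}(z)$ is the least cost of giving the nodes at depth $j+1$ values at least $z$, and let $\pi$ send each of these nodes to its parent.

A minimum is at least $u$ exactly when each of its children is, so a level of minima calls for copying. A level of sums lets us divide $u$ among the children, and this is copying in the dual:

$$\Phi_j(u)=\Phi_{j+1}(u\circ\pi)\quad\text{(minima)},\qquad\qquad\Phi_j^*(y)=\Phi_{j+1}^*(y\circ\pi)\quad\text{(sums)}.\tag{7}$$

By Proposition 2, neither step changes $p$ or $B$. We therefore need to temper the objective only once.

**Theorem 5.** *Let $\Phi$ be a packing formula of depth $d\ge1$, let $\Psi$ be a covering formula of depth $k\ge1$, and let $0<\varepsilon\le1/2$. Then $\operatorname{val}(\Phi,\Psi)$ can be computed within a factor $1+\varepsilon$ in parallel time*

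$$\big(d\,\ell\,\varepsilon^{-1}\log N\big)^{O(k^2)}.$$

Mixed packing and covering (Young 2001) is the case of a maximum of sums against a minimum of sums. Note that only the depth of $\Psi$ appears in the exponent.

## 6 REFEREED GAMES

Call the provers Max and Min. The referee has private coins, and questions the provers over private channels according to a fixed schedule. Each prover remembers its own conversation and may randomize. The *value* of the game is the probability of acceptance when Min minimizes it and Max maximizes it.

Write $h=(q_1,a_1,\dots,q_k,a_k)$ for Min's conversation, and $h'=(q'_1,a'_1,\dots,q'_m,a'_m)$ for Max's. Let $C(h,h')$ be the probability that the referee, when given the answers in $h$ and $h'$, asks the questions in them and accepts. The sequence form of the game (Koller and Megiddo 1992; von Stengel 1996) can be written as the pair

$$\begin{aligned}\Phi(x)&=\sum_{q'_1}\max_{a'_1}\cdots\sum_{q'_m}\max_{a'_m}\ \sum_hC(h,h')\,x_h,\\ \Psi(x)&=\min_{q_1}\sum_{a_1}\cdots\min_{q_k}\sum_{a_k}x_h.\end{aligned}\tag{8}$$

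The first is the value of Max's best response. The second is at least 1 exactly when $x$ dominates a strategy for Min.

**Theorem 6** (Refereed Games)**.** *If the referee runs in time $t$ and asks Min at most $k$ questions, then the value can be approximated within $\pm\varepsilon$ in space $(t/\varepsilon)^{O(k^2)}$. This holds however many questions Max is asked, and however the two conversations are interleaved.*

A language has a refereed game if the value is at least $2/3$ on its members and at most $1/3$ on other inputs. Every language in PSPACE has a one-round game (Feige and Kilian 1997), so we obtain an exact answer.

**Corollary 6.1.** *For every constant $k\ge1$, the languages with $k$-round refereed games are exactly those in PSPACE.*

Theorem 6 also puts games with $n^{o(1)}$ rounds, on inputs of length $n$, in space $2^{n^{o(1)}}$. So $n^{o(1)}$ rounds cannot capture EXP, unless all of EXP can be decided in subexponential space.

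## 7 NON-SIGNALING PROVERS

Now suppose that $k$ provers cooperate. A polynomial-time verifier draws questions $q\in\mathcal Q^k$ from a distribution $\rho$, and receives answers $a\in\mathcal A^k$. A strategy $P(a|q)$, defined for all $q\in\mathcal Q^k$, is *non-signaling* if for every $S\subseteq[k]$ the marginal on $a_S$ depends only on $q_S$. Let $c(q,a)$ be the probability that the verifier asks $q$ and would accept $a$. The non-signaling value is $v_{\rm ns}:=\max_P\langle c,P\rangle$. A proof system has *completeness* $\alpha$ and *soundness* $\alpha'$ if $v_{\rm ns}\ge\alpha$ on members and $v_{\rm ns}\le\alpha'$ on other inputs. We take these thresholds to be computable in polynomial time.

Two provers give exactly PSPACE (Ito, Kobayashi, and Matsumoto 2009; Ito 2010), and polynomially many give EXP (Kalai, Raz, and Rothblum 2014). In between, Holden and Kalai (2020) proved a PSPACE bound for $k=O(\sqrt{\log n})$, with completeness near 1 and soundness $2^{-\Omega(k^2)}$. The restriction on soundness is substantive: with three or more provers, parallel repetition need not reduce the value (Holmgren and Yang 2019).

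### 7.1 Approximating the Value

Imagine testing a table $x(q,a)\ge0$ by questioning the provers one at a time, adaptively. For a partial transcript $h=(S,q_S,a_S)$, set $U_h=L_h=x(q,a)$ if $S=[k]$, and otherwise

$$U_h:=\max_{i\notin S,\ q_i}\ \sum_{a_i}U_{h+(i,q_i,a_i)},\qquad L_h:=\min_{i\notin S,\ q_i}\ \sum_{a_i}L_{h+(i,q_i,a_i)}.$$

Let $U(x)$ and $L(x)$ be the values at the empty transcript. Unfolded into trees, they are a packing formula and a covering formula of depth $2k$. Both equal 1 on a non-signaling strategy. The converse holds robustly, with no dependence on the sizes of $\mathcal Q$ and $\mathcal A$.

**Lemma 7.** *Let $F_k:=2^kk!$. For every nonzero $x\ge0$, there is a non-signaling strategy $P$ such that*

$$x\le\Big[U(x)+(F_k-1)\big(U(x)-L(x)\big)\Big]\,P.$$

Completing a partial strategy, at a cost that depends only on $k$, is also central to Holmgren and Yang (2019) and Holden and Kalai (2020). The useful feature of Lemma 7 is that the extra cost vanishes as $L(x)$ approaches $U(x)$.

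**Theorem 8** (Non-Signaling Proofs)**.** *A language with a one-round, $k$-prover non-signaling proof system is in PSPACE in each of the following cases:*

1. *$k$ is constant, and $\alpha-\alpha'\ge1/\operatorname{poly}(n)$;*
2. *$k\le\operatorname{poly}(n)$, $\alpha\ge1/2$, and $\alpha'\le1/(4F_k)$.*

The second case includes $k=O(\log n/\log\log n)$ with negligible soundness, since then $F_k\le\operatorname{poly}(n)$.

### 7.2 The Rate of Parallel Repetition

Lemma 7 also determines how fast the value decays under repetition. Earlier work bounds this rate (Holenstein 2009; Lancien and Winter 2016; Tyagi and Watanabe 2019), or characterizes when it is positive (Holmgren and Yang 2019).

Fix a game in which acceptance is determined by $(q,a)$, and let $\mu$ be a distribution on questions and answers $(Q,A)$. Given an ordering $\sigma$ of the provers, number them in that order, and define

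$$\mathit{Inc}_\sigma(\mu):=D(\mu(Q)\|\rho)+\sum_{j=1}^k\mathrm I_\mu(A_j;Q_{>j}\mid Q_{\le j},A_{<j}).$$

This is the least incompatibility of $\mu$ with a PDG saying that questions follow $\rho$, and that the provers answer in turn, ignoring later questions.

**Proposition 9.** *Suppose $c\ne0$, and let $v_m$ be the non-signaling value of winning all of $m$ parallel copies of the game. Then*

$$\lim_{m\to\infty}-\frac1m\log v_m=\min_{\mu:\ \operatorname{supp}\mu\subseteq\operatorname{supp}c}\ \max_\sigma\ \mathit{Inc}_\sigma(\mu).$$

## 8 FINAL REMARKS

A constant number of extra rounds, or of extra non-signaling provers, does not take a polynomial-time verifier beyond PSPACE. In both cases, the proof rests on choosing a norm whose exponents remain moderate under duality. We have not treated quantum referees, and we do not know whether the exponent $O(k^2)$ can be reduced to $O(k)$.

## References

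Arimoto, S. (1972). An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inf. Theory*.

Blahut, R. (1972). Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory*.

Borodin, A. (1977). On relating time and space to size and depth. *SIAM J. Comput.*

Feige, U. and J. Kilian (1997). Making games short. *STOC*.

Gutoski, G. and X. Wu (2013). Parallel approximation of min-max problems. *Computational Complexity*.

Hoda, S., A. Gilpin, J. Peña, and T. Sandholm (2010). Smoothing techniques for computing Nash equilibria of sequential games. *Math. Oper. Res.*

Holden, D. and Y. T. Kalai (2020). Non-signaling proofs with $O(\sqrt{\log n})$ provers are in PSPACE. *STOC*.

Holenstein, T. (2009). Parallel repetition: simplifications and the no-signaling case. *Theory of Computing*.

Holmgren, J. and L. Yang (2019). The parallel repetition of non-signaling games: counterexamples and dichotomy. *STOC*.

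Ito, T. (2010). Polynomial-space approximation of no-signaling provers. *ICALP*.

Ito, T., H. Kobayashi, and K. Matsumoto (2009). Oracularization and two-prover one-round interactive proofs against nonlocal strategies. *CCC*.

Kalai, Y. T., R. Raz, and R. Rothblum (2014). How to delegate computations: the power of no-signaling proofs. *STOC*.

Koller, D. and N. Megiddo (1992). The complexity of two-person zero-sum games in extensive form. *Games Econ. Behav.*

Lancien, C. and A. Winter (2016). Parallel repetition and concentration for (sub-)no-signalling games via a flexible constrained de Finetti reduction. *Chicago J. Theor. Comput. Sci.*

Lindenstrauss, J. and L. Tzafriri (1979). *Classical Banach Spaces II*. Springer.

Lu, H., R. Freund, and Y. Nesterov (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*

Luby, M. and N. Nisan (1993). A parallel approximation algorithm for positive linear programming. *STOC*.

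Richardson, O. E. (2022). Loss as the inconsistency of a probabilistic dependency graph: choose your model, not your loss function. *AISTATS*.

Richardson, O. E. and J. Y. Halpern (2021). Probabilistic dependency graphs. *AAAI*.

Tyagi, H. and S. Watanabe (2019). A new proof of nonsignalling multiprover parallel repetition theorem. *ISIT*.

von Stengel, B. (1996). Efficient computation of behavior strategies. *Games Econ. Behav.*

Young, N. (2001). Sequential and parallel algorithms for mixed packing and covering. *FOCS*.

## A PROOFS

### Proof of Proposition 1

For a vector $z\ge0$ with at most $N$ entries,

$$N^{-1/p}\|z\|_1\le\|z\|_s\le\|z\|_1,\qquad\|z\|_\infty\le\|z\|_p\le N^{1/p}\|z\|_\infty.$$

The approximation follows by induction on depth. The function $\tilde\Phi$ is a monotone norm that lies between its largest leaf and the sum of its leaves. Every variable occurs at a leaf, so $2^{-\ell}\|x\|_1/N\le\tilde\Phi(x)\le N2^\ell\|x\|_\infty$.

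We prove (3) for every subformula, by induction. At a leaf $c\,x_i$, it holds with equality for the point mass on $i$. Consider a node with exponent $\gamma\in\{s,p\}$, whose children $g_j$ have beliefs $w^j$ at $x$. Let $\lambda$ be the distribution with $\lambda_j\propto g_j(x)^\gamma$, and let $R_j:=g_j(xr)/g_j(x)$. Replacing $x$ by $xr$ multiplies the value of the node by $\|R\|_{\gamma,\lambda}$. The power mean inequality and the inductive hypothesis give

$$\|r\|_{s,w}\le\|R\|_{s,\lambda}\le\|R\|_{\gamma,\lambda}\le\|R\|_{p,\lambda}\le\|r\|_{p,w},\qquad\text{where }w:=\sum_j\lambda_jw^j.$$

To evaluate $\tilde\Phi$, compute the node values from the leaves up. They lie in $[2^{-2b},2^{2b}]$. Then multiply the weights $\lambda_j$ along each path from the root, and add the products over the leaves of each variable. There are $O(d)$ layers of additions, products, quotients, and powers, all on positive numbers. Each layer amplifies relative error by a factor $O(p)$, so $\operatorname{poly}(d,p,b)$ digits suffice. Since $\log N\le b$, each layer takes parallel time $\operatorname{poly}(d,p,b)$. ∎

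### Proof of Proposition 2

For part 1, apply (3) with $r\circ\pi$ in place of $r$. Boundedness follows from $\|u\circ\pi\|_1\ge\|u\|_1$ and $\|u\circ\pi\|_\infty=\|u\|_\infty$.

For part 2, duality exchanges the two inequalities that define $B$-boundedness. Now fix $y>0$ and a maximizer $x^*$, scaled so that $\Phi(x^*)=1$.

Suppose $x^*_i=0$. At any positive $z\ge x^*$ we have $\Phi(z)\ge1$, so (4) gives

$$\partial_i\Phi(z)=\frac{w_{z,i}\,\Phi(z)}{z_i}\le\Phi(e_i)^s\,z_i^{s-1}.$$

Integrate in the direction $e_i$ from $x^*+\tau\mathbf 1$, and let $\tau\downarrow0$. This yields $\Phi(x^*+te_i)\le1+O(t^s)$. But $\langle x^*+te_i,y\rangle$ grows linearly in $t$, and $s>1$, which contradicts maximality.

So $x^*>0$, and the first-order condition says that $\nabla\Phi(x^*)$ is proportional to $y$. Hence $w_{x^*}=x^*y/\langle x^*,y\rangle=\mu^*$. For any $u\ge0$, substituting $x=x^*r$ gives

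$$\frac{\Phi^*(yu)}{\Phi^*(y)}=\max_{r\ge0,\ r\ne0}\frac{\mathbb E_{\mu^*}[ru]}{\Phi(x^*r)}.$$

The denominator lies between $\|r\|_{s,\mu^*}$ and $\|r\|_{p,\mu^*}$. By Hölder duality, the maximum lies between $\|u\|_{s,\mu^*}$ and $\|u\|_{p,\mu^*}$. This is (3) for $\Phi^*$. ∎

### Proof of Lemma 3

Abbreviate $\mu=\mu_x$, $w=w_x$, $\mu^+=\mu_{x^+}$, and $\Delta=D(\mu^*\|\mu)$. Let $r:=(\mu/w)^{s-1}$ and $Z:=\sum_i\mu_i^sw_i^{1-s}$. Then $\langle x^+,y\rangle=Z\langle x,y\rangle$ and $\mu^+=\mu r/Z$.

Since $(s-1)p=s$, we also have $\sum_iw_ir_i^p=Z$. The upper bound in (3) therefore gives $\Phi(x^+)\le Z^{1/p}\Phi(x)$, so

$$G(x)-G(x^+)\ge\tfrac1s\log Z.\tag{9}$$

Because $\sum_i(\mu_i^+)^{1/s}w_i^{1/p}=Z^{-1/s}$, the right side is $\langle\!\langle\mu^+,w\rangle\!\rangle$. This proves the first claim.

Next, scale $x^*$ so that $\langle x^*,y\rangle=\langle x,y\rangle$. Then $x^*=x\mu^*/\mu$ and $\Phi(x^*)/\Phi(x)=e^{-G(x)}$. Apply the lower bound in (3), and then bound the inconsistency (1) by choosing $\nu=\mu^*$:

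$$G(x)\le-\log\|\mu^*/\mu\|_{s,w}\le\tfrac1sD(\mu^*\|w)-\Delta.\tag{10}$$

Using $\mu^+=\mu r/Z$, followed by (9) and (10), we find

$$\begin{aligned}D(\mu^*\|\mu^+)&=\Delta-(s-1)\big(D(\mu^*\|w)-\Delta\big)+\log Z\\&\le\Delta-(s-1)\big(sG(x)+(s-1)\Delta\big)+s\big(G(x)-G(x^+)\big).\end{aligned}$$

That is, $V(x^+)\le V(x)-(s-1)\,sG(x)-(s-1)^2\Delta$. The second claim follows because $s-1\ge(s-1)^2\ge p^{-2}$. ∎

### Proof of Proposition 4

Let $y$ be the input, and set $\xi:=2^{-15pb}$ and $T:=12p^3b$.

*The algorithm.* Start at $x=\mathbf 1$, and repeat the following step $T$ times. Evaluate $\Phi$ at $x$ with precision $20pb$. Since $s-1\le1$, this determines $z:=x^+/\|x^+\|_\infty$ within $\xi/8$ in every coordinate. Add $\xi/2$ and round, to obtain a vector $\tilde x$ of multiples of $2^{-20pb}$ with

$$z+\tfrac\xi4\mathbf 1\le\tilde x\le z+\xi\mathbf 1.$$

This is a valid input at precision $20pb$. Replace $x$ by $\tilde x$. After the last step, evaluate $\Phi$ once more, and output $\langle x,y\rangle/\Phi(x)$ and $\mu_x$.

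Boundedness at $\mathbf 1$ implies that the dimension is at most $4^B\le4^b$. So the additional arithmetic takes parallel time $\operatorname{poly}(p,b)$.

*The effect of rounding.* Expanding the definition,

$$V(x)=\text{const}-\sum_i\mu_i^*\log x_i-(s-1)\log\langle x,y\rangle+s\log\Phi(x).$$

Only the last term can grow when $x$ increases. Since $\Phi(z)\ge2^{-B}$ and $\Phi(\mathbf 1)\le2^B$, we have $\Phi(\tilde x)\le(1+4^B\xi)\Phi(z)$. As $s\le2$, Lemma 3 gives

$$V(\tilde x)\le(1-p^{-2})V(x)+2\cdot4^B\xi.$$

*Accuracy.* Initially, every entry of $\mu_{\mathbf 1}$ is at least $2^{-4b}$, and $G(\mathbf 1)\le\log4^B$. So $V(\mathbf 1)\le8b$. Because $p,b\ge2$ and $b\ge B$, the final iterate satisfies

$$V(x)\le8b\,e^{-12pb}+2p^24^B\xi\le2^{-12pb}.$$

In particular $G(x)\le2^{-12pb}$, so $\langle x,y\rangle/\Phi(x)$ has relative error at most $2^{-12pb}$ as an estimate of $\Phi^*(y)$. Pinsker's inequality gives $\|\mu_x-\mu^*\|_1\le\sqrt2\cdot2^{-6pb}$. By (5), applied to $\Phi^*$, every entry of $\mu^*$ is at least $2^{-4pb}$. So each entry of $\mu_x$ has relative error at most $\sqrt2\cdot2^{-2pb}<2^{-b}/8$. These bounds leave room for the last evaluation and the final rounding. ∎

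### Proof of Theorem 5

*Normal form.* Give each leaf $v$ of $\Psi$, say $c_vx_{i(v)}$, its own variable $z_v$ with coefficient 1. In $\Phi$, substitute $x_i:=\max_{v:\,i(v)=i}z_v/c_v$. A feasible $z$ then gives a feasible $x$ of the same cost, and a feasible $x$ gives the feasible point $z_v=c_vx_{i(v)}$ of the same cost. So the value is unchanged. The new $\Phi$ has depth at most $d+1$, size $N'=O(N^2)$, and coefficients of $O(\ell)$ bits.

By inserting nodes with a single child, we may also assume that all leaves of $\Psi$ have depth $2k$, and that its levels alternate between minima and sums.

Take $p:=\lceil8(d+1)\varepsilon^{-1}\log N'\rceil$. By Proposition 1, replacing $\Phi$ with $\tilde\Phi$ changes the value by a factor of at most $e^{\varepsilon/8}$.

*Elimination.* Let $\Phi_{2k}:=\tilde\Phi$. For a vector $u\ge0$ indexed by the nodes of $\Psi$ at depth $j<2k$, define

$$\Phi_j(u):=\min\{\Phi_{j+1}(z):z\ge0,\ \Gamma_j(z)\ge u\},$$

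where $\Gamma_j$ applies the gates at depth $j$ to the values $z$ of their children. Each $\Phi_j$ is a monotone norm. Because the gates are monotone, $\Phi_0(1)=\operatorname{val}(\tilde\Phi,\Psi)$.

At a level of minima, $\Gamma_j(z)\ge u$ means $z\ge u\circ\pi$, which gives the first identity in (7). At a level of sums,

$$\Phi_j^*(y)=\max_{\Phi_{j+1}(z)\le1}\langle\Gamma_j(z),y\rangle=\max_{\Phi_{j+1}(z)\le1}\langle z,y\circ\pi\rangle=\Phi_{j+1}^*(y\circ\pi),$$

which gives the second. Since $\Phi_j=\Phi_j^{**}$, the norm $\Phi_0$ is obtained from $\tilde\Phi$ by $2k$ copyings and $2k$ dualizations. By Proposition 2, every norm along the way is tempered and $B$-bounded, for a single $B=O(\ell+\log N)$.

*Running time.* It suffices to evaluate $\Phi_0$ at 1 with precision $b_0:=B+\lceil\log_2(8/\varepsilon)\rceil$. A copying takes one call at the same precision, followed by exact addition of the entries of the belief. A dualization is handled by Proposition 4. With $b_j:=(20p)^jb_0$, the total parallel time is at most

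$$\operatorname{poly}(d,p,b_{2k})\prod_{j<2k}\big(12p^3b_j+2\big)=\big(d\,\ell\,\varepsilon^{-1}\log N\big)^{O(k^2)}.$$

Calls are made one after another, so the circuit size is at most a polynomial in $N$ and this bound. ∎

### Proof of Theorem 6

Pad all messages to length $t$. Since the provers have perfect recall, it suffices to consider strategies that randomize separately at each move. Describe such a strategy for Min by its *plan*

$$x_h:=\prod_j\Pr(a_j\mid q_1,a_1,\dots,q_j),$$

and describe Max's strategy by a plan $x'$ in the same way. The referee accepts with probability $\sum_{h,h'}C(h,h')\,x_hx'_{h'}$. Backward induction on $h'$ shows that the maximum of this over $x'$ is the formula $\Phi(x)$ in (8).

Every plan has $\Psi(x)=1$. Conversely, suppose $\Psi(x)\ge1$. At each sum node, choose an answer with probability proportional to the value of the corresponding child, or arbitrarily if all are zero. By induction from the root, the product of the probabilities chosen on the way to a node is at most that node's value. So $x$ dominates a plan. As $\Phi$ is monotone, the value of the game is $\min\{\Phi(x):\Psi(x)\ge1\}$.

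Definition 1 requires positive coefficients. There are $2^{O(t^2)}$ pairs $(h,h')$, and the entries of plans are at most 1. We may therefore add a dyadic number $\tau=\varepsilon2^{-O(t^2)}$ to every $C(h,h')$, changing the value by at most $\varepsilon/2$.

Now $d$, $\ell$, and $\log N$ are at most $\operatorname{poly}(t/\varepsilon)$, and $\Psi$ has depth at most $2k$. Each coefficient can be computed in polynomial space by enumerating the referee's coins. Apply Theorem 5 with accuracy $\varepsilon/4$, and evaluate the resulting circuit as in Section 2. ∎

### Proof of Lemma 7

For $h=(S,q_S,a_S)$, let

$$g_h:=U_h-L_h\ge0,\qquad M_h:=U_h+(F_{k-|S|}-1)\,g_h.$$

Then $M_h=x(q,a)$ on complete transcripts, and $M_\varnothing>0$ is the bracketed factor in the lemma.

Fix $q\in\mathcal Q^k$ and a partial transcript $h=(S,q_S,a_S)$. For $T\supseteq S$, write $U[T]$ for the sum of $U_{(T,q_T,a_T)}$ over all $a_T$ that extend $a_S$. Define $L[T]$, $g[T]$, and $M[T]$ likewise. Adding one prover at a time, the definitions of $U$ and $L$ give

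$$L_h\le L[T]\le U[T]\le U_h.$$

Hence $0\le g[T]\le g_h$, and

$$|M[T]-U_h|\le F_{k-|T|}\,g_h.\tag{11}$$

Introduce a dummy answer $\bot$, and define

$$\tilde P(a_S,\bot_{[k]\setminus S}\mid q):=\sum_{T\supseteq S}(-1)^{|T\setminus S|}M[T].$$

We claim this is nonnegative. If $S=[k]$, it equals $x(q,a)$. Otherwise, let $j:=k-|S|\ge1$. The signs sum to zero, so we may subtract $U_h$ from every $M[T]$. The term $T=S$ then equals $(F_j-1)g_h$, and (11) bounds the others. So the sum is at least

$$g_h\Big[F_j-1-\sum_{i=1}^j\binom jiF_{j-i}\Big]=g_h\Big[F_j\Big(1-\sum_{i=1}^j\frac{2^{-i}}{i!}\Big)-1\Big].$$

The bracket is 0 for $j=1$, and at least $8(2-\sqrt e)-1>0$ for $j\ge2$. This proves the claim.

By Möbius inversion, the mass that $\tilde P(\cdot|q)$ gives to the event "the provers in $S$ answer $a_S$" is $M_{(S,q_S,a_S)}$, for every $a_S\in\mathcal A^S$. In particular, the total mass is $M_\varnothing$. By inclusion–exclusion, the entire marginal on $S$, including dummy answers, is determined by the numbers $M_{(T,q_T,a_T)}$ with $T\subseteq S$. It therefore depends only on $q_S$.

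So $\tilde P/M_\varnothing$ is non-signaling. Let each prover replace $\bot$ with a fixed ordinary answer. The resulting strategy $P$ is still non-signaling, and $P\ge x/M_\varnothing$. ∎

### Proof of Theorem 8

Adding $\tau$ to every entry of $c$ raises the value of every strategy by exactly $\tau|\mathcal Q|^k$. So we may make $c$ positive, with entries of polynomial bit length, while changing $v_{\rm ns}$ by less than any prescribed $2^{-\operatorname{poly}(n)}$. All formulas below have size $2^{\operatorname{poly}(n)}$, and can be generated in polynomial space.

*Part 1.* Let $\gamma:=\alpha-\alpha'$, and perturb $c$ so that $v_{\rm ns}$ rises by at most $\gamma/2$. Let

$$\delta:=\frac{\gamma}{4F_k},\qquad\Psi(x):=\min\big\{L(x),\ \langle c,x\rangle/\alpha\big\}.$$

If the input is a member, an optimal strategy shows that $\operatorname{val}(U,\Psi)\le1$. Conversely, if $\operatorname{val}(U,\Psi)\le1+\delta$, then some $x$ has $1\le L(x)\le U(x)\le1+\delta$ and $\langle c,x\rangle\ge\alpha$. By Lemma 7,

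$$v_{\rm ns}\ge\frac{\alpha}{1+F_k\delta}\ge\alpha-\frac\gamma4>\alpha'+\frac\gamma2,$$

so the input is a member. The formula $\Psi$ has constant depth $2k+1$, so Theorem 5 distinguishes the two cases in polynomial space.

*Part 2.* Let $\omega:=\max_{x\ge0,\,x\ne0}\langle c,x\rangle/U(x)$. Non-signaling strategies have $U=1$, and the factor in Lemma 7 is at most $F_kU(x)$. Therefore, for any $c\ge0$,

$$v_{\rm ns}\le\omega\le F_k\,v_{\rm ns}.\tag{12}$$

Perturb $c$ so that $v_{\rm ns}$ rises by at most $1/(12F_k)$. Then $\omega\ge1/2$ on members, and $\omega\le1/3$ on other inputs. Finally, $1/\omega=\operatorname{val}(U,\langle c,\cdot\rangle)$. Here the packing formula has depth $2k\le\operatorname{poly}(n)$, and the covering formula has depth 1. So Theorem 5 again gives polynomial space. ∎

### Proof of Proposition 9

Apply (12) to the repeated game. Since $F_k$ does not depend on $m$, it suffices to find the exponential rate of $\omega_m=\max_x\langle c^{\otimes m},x\rangle/U(x)$.

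The numerator is linear and $U$ is convex, and both are invariant under permuting the $m$ copies. So we may take $x=\sum_\mu x_\mu\mathbf 1_\mu$, where $\mathbf 1_\mu$ is the indicator of the transcripts with empirical distribution (type) $\mu$. Monotonicity gives $U(x)\ge x_\mu U(\mathbf 1_\mu)$ for each $\mu$, and there are polynomially many types. Hence $\omega_m$ is within a factor $\operatorname{poly}(m)$ of

$$\max_\mu\ \langle c^{\otimes m},\mathbf 1_\mu\rangle\big/U(\mathbf 1_\mu).$$

Only types supported on $\operatorname{supp}c$ contribute. For these, the standard count of a type class gives

$$\log\langle c^{\otimes m},\mathbf 1_\mu\rangle=m\big[\mathrm H_\mu(A|Q)-D(\mu(Q)\|\rho)\big]+O(\log m).$$

For the table $\mathbf 1_\mu$, the value $U_h$ is zero unless $h$ has type $\mu(Q_S,A_S)$. By symmetry, it takes the same value $u_S$ on all such $h$. Thus $u_S=\max_{i\notin S}n_{S,i}\,u_{S\cup\{i\}}$, where $n_{S,i}$ is the size of a conditional type class of $A_i$ given $(Q_S,A_S,Q_i)$. Since $\log n_{S,i}=m\,\mathrm H_\mu(A_i|Q_S,A_S,Q_i)+O(\log m)$, we obtain

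$$\log U(\mathbf 1_\mu)=m\max_\sigma\sum_j\mathrm H_\mu(A_j\mid Q_{\le j},A_{<j})+O(\log m),$$

with the provers numbered according to $\sigma$.

By the chain rule, $\mathrm H_\mu(A|Q)=\sum_j\mathrm H_\mu(A_j|Q,A_{<j})$ in every order. Subtracting, the logarithm of the ratio is $-m\max_\sigma\mathit{Inc}_\sigma(\mu)+O(\log m)$, uniformly in $\mu$. The types become dense among distributions on $\operatorname{supp}c$, where each $\mathit{Inc}_\sigma$ is continuous, and the result follows. ∎
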